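# FedCascade: Federated Linear Routing with Regret Bounds That Depend Only on a Group's Own Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients pool evaluator scores to learn which prompt to use, corrupted scores at some clients can harm the others. We give a router whose guarantee for any group of clients is independent of all corruption outside that group. Consider $N$ clients with $T$ queries each, a $d$-dimensional linear utility, and finite feature sets of rank at most $\kappa$. Suppose that queries and corruption are arbitrary but fixed in advance, and that the server is updated after each interaction. Then our router, FedCascade, gives **every** set $S$ of clients expected regret

$$\widetilde O\Big(\sqrt{\kappa\,|S|\,T\,\big(d+|S|+C_S\big)}\Big),$$

where $C_S$ is the total squared corruption inside $S$. It needs no corruption budget and no honest majority. Every clean set of at most $d$ clients therefore attains, up to logarithms, the minimax regret of an oracle that knows the set and pools only its data. The whole bound is optimal up to logarithms when $N\ge|S|^2$ and $|S|T\ge d^2$. We also prove weaker bounds for synchronous rounds and for adaptive adversaries that cannot read clean scores. The router's running time is exponential in $N$.

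## 1 Introduction

A prompt router selects a prompt for each query and learns from an evaluator's score. Clients with related queries can learn faster by sharing their scores. The FedPTR paper (Anonymous, 2027) points out that sharing also lets a manipulated evaluator harm clients that never use it, and names this *cross-client evaluation contamination*. FedPTR limits the harm by down-weighting observations. Its regret theorem assumes total corruption at most $\sqrt{NT}$, and its bound for clean clients grows with the corruption at other clients. A single persistently biased evaluator exceeds this budget once $T\gg N$.

The underlying question is whether clean clients need to pay for other clients' corruption at all. An oracle that knew a set $S$ to be clean could pool its data and ignore everyone else. For arbitrary feature sets, its minimax regret is $\widetilde\Theta(d\sqrt{|S|T})$. We ask whether one router can match this rate for every clean $S$ at once. For a single client, this means that joining the federation never worsens its worst-case rate. For the set of all clean clients, it means that they keep the full benefit of collaboration.

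Robust aggregation does not settle the question, because small and large groups need different amounts of exploration. A member of a large clean group should explore little, while a client surrounded by corrupted peers must explore as if alone. Neither knows which situation it is in. Conflicts of this kind make adaptation impossible in several other bandit problems (Lattimore, 2015; Marinov & Zimmert, 2021).

FedCascade resolves the conflict with held-out audits. Every subset of clients proposes a small correction to the shared predictions. A client explores more only when these corrections help on its own scores. The audits are arranged in a cascade, so that no audit can influence the predictions it is testing.

We make three contributions.

1. **A bound for every set of clients.** For queries and corruption fixed in advance, Theorem 1 bounds the regret of each set with no dependence on corruption elsewhere. Up to logarithms, it gives the oracle rate for all clean sets when $N\le d$ under one-at-a-time updates, and when $N\le\sqrt d$ in FedPTR's synchronous rounds.
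2. **Adaptive attacks.** Theorem 2 allows an adversary to choose queries and corrupted scores adaptively, provided that it cannot read clean scores. The two ranges become $N\le d^{2/3}$ and $N\le\sqrt d$.
3. **Lower bounds.** For one-at-a-time updates, Theorem 3 shows that each term of Theorem 1 is necessary when $N\ge|S|^2$ and $|S|T\ge d^2$. It also shows that, even with two prompts, the oracle rate cannot hold for all clean sets once $N$ is much larger than $d$.

## 2 Related Work

**Corrupted and Byzantine federated bandits.** He et al. (2022) use uncertainty weights to tolerate a bounded amount of corruption in linear contextual bandits. Fan et al. (2023) and Anonymous (2027) bring such weights to federated learning. These guarantees depend on the total corruption. Byzantine-robust methods restrict the number of corrupted clients instead. With a fraction $\alpha<1/2$ corrupted, Mitra et al. (2022) obtain per-client regret $\widetilde O((\alpha+N^{-1/2})\sqrt{dT})$ when clients face the same finite action sets. Jadbabaie et al. (2022) obtain total regret $\widetilde O(dNT^{3/4})$ for unknown $\alpha<1/2$ when action sets are identically distributed across clients. Kwon et al. (2022) study tabular contexts. We allow unrelated action sets and any number of corrupted clients, and we bound the regret of every subset.

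**Guarantees for all subsets.** The closest guarantee is due to Christiano (2016). He bounds the regret of every honest set of users in full-information prediction, and asks for an extension to contextual bandits. We borrow his use of specialists (Freund et al., 1997) indexed by sets of users. Reductions from bandits to regression (Foster & Rakhlin, 2020; Foster et al., 2020) can turn such a predictor into a router, but their exploration parameter must be tuned to one group size. Our main technical contribution is to serve all group sizes together.

**Adaptation and testing.** Lattimore (2015), Marinov & Zimmert (2021), and Zhu & Nowak (2022) prove that adaptation has a price in several bandit models. Cutkosky et al. (2022) show that a single learner on the unit ball can use a fixed action hint at no cost in its worst-case rate. Our audits use the known fact that detecting a linear signal is cheaper than estimating it (Ingster et al., 2010; Kong & Valiant, 2018). Foster et al. (2019) apply this fact to model selection with stochastic contexts. Layering data to preserve independence goes back to Auer (2002) and Chu et al. (2011). The proof of Theorem 2 uses a description-length argument in the style of Dwork et al. (2015).

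## 3 Threat Model and Evaluation-Corrupted Routing

**Federated routing system.** There are $N$ clients with $T$ queries each, giving $Q=NT$ interactions. Interaction $n$ belongs to client $i_n$. It reveals a nonempty finite set $\mathcal X_n$ of query–prompt features in the unit ball of $\mathbb R^d$, and the router selects $x_n\in\mathcal X_n$. Each $\mathcal X_n$ spans a space of dimension at most $\kappa$, where $1\le\kappa\le d$. With $K$ prompts one can take $\kappa=\min\{K,d\}$.

Interactions arrive in consecutive *batches* of at most $m$ distinct clients. All decisions in a batch use the same server snapshot. The case $m=1$ is one-at-a-time service, and $m=N$ covers the synchronous rounds of FedPTR. The router knows $N,T,d,\kappa,m$.

**Evaluation channels.** The trusted utility of $x$ is $x^\top\theta$, for an unknown $\theta$ with $\|\theta\|\le1$. Selecting $x$ reveals a score $y_n(x)\in[-1,1]$ with mean

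$$\mu_n(x)=x^\top\theta+c_n(x).$$

The random functions $y_n(\cdot)$ are independent across $n$ and independent of the router's coins. A client is *unaffected* if $c_n\equiv0$ at all its interactions. As in FedPTR, clients follow the protocol and the server is trusted.

Except in Theorem 2, the instance is *exogenous*. This means that the order, the batches, the feature sets, and the score distributions are fixed in advance. They are otherwise arbitrary, and are not disclosed ahead of time.

**Trusted-utility objective.** Let $\bar c_n=\max_{x\in\mathcal X_n}|c_n(x)|$. For $S\subseteq[N]$, define

$$R(S)=\mathbb E\sum_{n:\,i_n\in S}\Big(\max_{x\in\mathcal X_n}x^\top\theta-x_n^\top\theta\Big),\qquad C_S=\sum_{n:\,i_n\in S}\bar c_n^{\,2}.$$

We write $\iota=\lceil\log_2(4dNT)\rceil$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\widetilde O$ also hides powers of $\iota$.

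## 4 Motivating Observation

This section is informal and is not used in the proofs. Take $m=1$ and $N\le d$.

Suppose a client spends regret $B$ on exploration, and its predictions have total squared error $E$ on the explored prompts. Standard reductions bound its regret by about $B+\kappa TE/B$. Robust aggregation keeps the sum of $E$ over clean clients near $d$, but does not control how that sum is divided. An even division calls for $B=\sqrt{\kappa dT/N}$. If an attack concentrates the error on one client, this choice gives that client a bound $\sqrt N$ times its stand-alone rate.

Clients must therefore detect their errors, and do so before they have enough data to correct them. Let $a$ be the vector of prediction errors on a set $S$, with $\|a\|^2=E$. Suppose $S$ also has an independent unbiased estimator whose error $\zeta$ satisfies $\mathbb E\|\zeta\|^2=d$. Moving a fraction $\varepsilon$ toward this estimator reduces the expected squared error by

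$$\|a\|^2-\mathbb E\|(1-\varepsilon)a-\varepsilon\zeta\|^2=(2\varepsilon-\varepsilon^2)E-\varepsilon^2d.$$

The best $\varepsilon$ gains $E^2/(E+d)$. So if no member of $S$ has seen a gain above $h$, we expect $E\lesssim\sqrt{d|S|h}$. With $B=\sqrt{\kappa Th}$, the regret caused by this error is about

$$\frac{\kappa T\sqrt{d|S|h}}{\sqrt{\kappa Th}}=\sqrt{\kappa d|S|T}.$$

The threshold $h$ cancels, and one rule gives the oracle rate for every size of $S$.

The obstacle is independence. A client that reacts to its audit changes the data it shares, which makes $a$ depend on $\zeta$. The cascade removes this dependence.

## 5 FedCascade: Routing with Held-Out Audits

Assume $T\ge\kappa m$, since otherwise any router meets our bounds. Let $L=\lfloor\frac12\log_2(T/(\kappa m))\rfloor$. A *stage* is a pair $(k,j)$ of nonnegative integers with $k+j\le L$. We call $k$ its *layer* and $j$ its *level*, and set

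$$\Delta_k=2^{-k},\qquad h_j=4^jm,\qquad q_{k,j}=\frac{2^{k+j-L}}{4(L+1)}.$$

These satisfy $\sum_{k+j\le L}2q_{k,j}\le1$. Ties and arbitrary choices below are resolved by fixed rules.

### 5.1 Federated Prediction and Layered Routing

Each stage has two separate streams of samples, a *fit stream* and an *audit stream*. For each stream and each nonempty $S\subseteq[N]$, the server keeps a ridge forecaster

$$r_S(x)=x^\top\Big(mI+\sum x_nx_n^\top\Big)^{-1}\sum x_ny_n(x_n).$$

The sums run over that stream's samples from clients in $S$ in earlier batches.

Forecasters are combined by a *specialist aggregator*. Its experts $\alpha$ have weights $w_\alpha$. On each sample, the experts that are awake predict values $g_\alpha\in[-1,1]$, and the aggregator predicts their weighted mean $\bar g$. After each batch it updates

$$w_\alpha\leftarrow w_\alpha\exp\Big(\frac1{8m}\sum\big[(y-\bar g)^2-(y-g_\alpha)^2\big]\Big),$$

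summing over the samples in the batch on which $\alpha$ was awake.

The fit aggregator of a stage has one expert for each nonempty $S$. This expert has initial weight $(2N)^{-|S|}$, is awake when $i_n\in S$, and predicts $r_S^{\rm fit}(x)$ clipped to $[-1,1]$. The initial weights sum to less than one. We write $\hat f_n(x)$ for the aggregator's prediction. It is updated only on fit samples.

Each client $i$ has a level $j_{i,k}$ for every $k\le L+1$, initially zero. Interaction $n$ of client $i$ starts with $A_0=\mathcal X_n$ and performs the following steps for $k=0,1,\dots$

1. Compute a distribution $\pi_k$ on $A_k$ such that
$$\max_{x\in A_k}(x^\top v)^2\le\kappa\,\mathbb E_{x\sim\pi_k}(x^\top v)^2\quad\text{for all }v\in\mathbb R^d.\tag{1}$$
Such a distribution exists for every finite set of rank at most $\kappa$ (Kiefer & Wolfowitz, 1960).
2. **Join** every stage $(k,j)$ with $j\le j_{i,k}$.
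3. If $k+j_{i,k}>L$, set $k^*=k$ and stop.
4. Otherwise **trust** stage $(k,j_{i,k})$. Using that stage's $\hat f_n$, let $\hat\theta$ minimize $\mathbb E_{\pi_k}(x^\top\hat\theta-\hat f_n(x))^2$, and set
$$A_{k+1}=\Big\{x\in A_k:\ x^\top\hat\theta\ge\max_{x'\in A_k}x'^\top\hat\theta-\Delta_{k+1}\Big\}.$$

The router then draws an independent label. Each of the labels $(k,j,\text{fit})$ and $(k,j,\text{audit})$ has probability $q_{k,j}$, and the remaining probability goes to a blank label. If the label names a joined stage, the router plays $x_n\sim\pi_k$ and adds the sample to the named stream. Otherwise it plays any element of $A_{k^*}$ and discards the score.

### 5.2 Held-Out Audits

The audit aggregator of stage $(k,j)$ has one expert for each pair $(S,\varepsilon)$ with $\varepsilon\in\{2^{-1},\dots,2^{-\iota}\}$. This expert has initial weight $(2N)^{-|S|}/\iota$ and is awake when $i_n\in S$. It predicts

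$$(1-\varepsilon)\hat f_n(x_n)+\varepsilon\,r_S^{\rm audit}(x_n),$$

clipped to $[-1,1]$. The aggregator processes only audit samples from interactions that trust the stage. The ridge forecasters use all audit samples.

Each client has a credit $\Gamma_i$ at this stage, initially zero. When the aggregator processes a sample of client $i$, with score $y$ and aggregated prediction $\bar g$, it updates

$$\Gamma_i\leftarrow\Gamma_i+(y-\hat f_n(x_n))^2-(y-\bar g)^2.$$

Once $\Gamma_i\ge h_j$, the client is *promoted*, and $j_{i,k}$ becomes $j+1$.

A promoted client stops trusting the stage but **continues to supply it with data**. This is affordable because the cost of sampling from $\pi_k$ is controlled by earlier layers. It also keeps the stage's predictions independent of its audit.

### 5.3 Theoretical Guarantees

**Theorem 1.** *On every exogenous instance and for every nonempty $S\subseteq[N]$, FedCascade satisfies*

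$$R(S)\lesssim\iota^4\sqrt{\kappa\,|S|\,T\,\big(d+m|S|+C_S\big)}.$$

Appendix B gives the proof. The theorem has three direct consequences.

- **Oracle rate.** Every unaffected set with $m|S|\le d$ has regret $\widetilde O(\sqrt{\kappa d|S|T})$, however the other clients are corrupted. By Theorem 3(a), this is the minimax rate of a router that is told $S$, provided $|S|T\ge d^2$.
- **Imperfect evaluators.** If every score in $S$ has bias at most $\epsilon$, the additional regret is $\widetilde O(\epsilon\sqrt\kappa\,|S|T)$. The router need not know $\epsilon$.
- **Unknown clusters.** Suppose the clients form $M$ groups, each with unbiased scores for its own parameter in the unit ball. The theorem applies to each group with that parameter as $\theta$. By Cauchy–Schwarz, the total regret is $\widetilde O(\sqrt{\kappa NT(dM+mN)})$, with no separation assumption.

The oracle rate is $d\sqrt{|S|T}$ for arbitrary finite feature sets, and $\sqrt{d|S|T}$ for a constant number of prompts. For intermediate $K$, an informed router can depend on $K$ only logarithmically (Chu et al., 2011), and we do not match this. For corruption concentrated on a few of a group's own interactions, additive bounds such as that of He et al. (2022) can be smaller than ours.

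An *adaptive adversary* knows $\theta$ and sees all prompts selected so far. It chooses the feature sets before each batch, and it chooses the affected clients' scores in $[-1,1]$. It does not see the unaffected clients' scores, the router's coins, or the router's internal state. Unaffected clients still have independent unbiased score functions, now defined on the whole unit ball.

**Theorem 2.** *Against an adaptive adversary, every nonempty set $S$ of unaffected clients satisfies*

$$R(S)\lesssim\iota^4\Big(\sqrt{\kappa|S|T\,(d+m|S|)}+N\sqrt{\kappa T/m}\Big).$$

In synchronous rounds, $m=N$ and the first term absorbs the second. Under one-at-a-time service we may still run the router with $m=\lceil\sqrt N\rceil$. This gives $\widetilde O(\sqrt{\kappa|S|T(d+N^{3/2})})$, which is the oracle rate for $N\le d^{2/3}$.

## 6 Lower Bounds

**Theorem 3.** *Let $1\le\kappa\le d$, $1\le s\le N$, $sT\ge d^2$, and $C\ge0$. For every router, each of the following holds on some exogenous instance, for some set $S$ of $s$ clients.*

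*(a) $C_S=0$ and $R(S)\ge\sqrt{\kappa dsT}/16$. This holds even if the router is told $S$.*

*(b) If $N\ge2s$, then $C_S=0$ and $R(S)\ge s\sqrt T/12$, with at most two prompts per query.*

*(c) If $N\ge s^2$, then $C_S\le C$ and*

$$R(S)\gtrsim\iota^{-1/2}\min\Big\{sT,\ \sqrt{\kappa sT(d+s+C)}\Big\}.$$

Part (c) applies even to routers tuned to $s$ and $C$. In its range, and for $m=1$, FedCascade is therefore minimax optimal up to logarithms for all these values at once. Part (b), with $s=\lfloor N/2\rfloor$, exceeds the two-prompt oracle rate by a factor of order $\sqrt{N/d}$. Thus the condition $N\le d$ cannot be relaxed in general beyond logarithmic factors.

Part (a) is a standard argument (Dani et al., 2008). The dependence on $C$ follows the misspecification construction of Lattimore et al. (2020). Appendix D proves all three parts in our model.

## 7 Conclusion

Under exogenous queries and corruption, one linear router gives every group of clients a regret bound that ignores corruption outside the group. With one-at-a-time updates and at most $d$ clients, every clean group attains the oracle rate up to logarithms.

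The result is statistical. FedCascade stores exponentially many forecasters, does not economize on communication, and has not been tested empirically. It remains open whether polynomial time suffices, and whether the full range $N\le d$ can be reached in synchronous rounds or against adaptive attacks.

## AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been formally verified.

## A Preliminaries

Fix a nonempty set $S$, and let $s=|S|$ and $D=d+ms$. Fix a stage $(k,j)$, and write $q=q_{k,j}$ and $h=h_j$.

For either stream of the stage, list in order the samples from clients in $S$. Let $X$ be their feature matrix. Let $y,\mu,c,\hat f$ be the vectors of scores, score means, corruptions, and stage predictions at the selected features. Put

$$\eta=y-\mu,\qquad a=\mu-\hat f.$$

The predictions of $r_S$ on these samples form a vector $Hy$, where the matrix $H$ depends only on $X$ and the batch boundaries.

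We use two facts throughout.

**Noise.** Condition on earlier batches and on the current batch's labels and selected features. The current entries of $\eta$ are then independent and centered, and each lies in an interval of length 2. Each therefore has variance at most 1 and satisfies $\mathbb Ee^{t\eta_n}\le e^{t^2/2}$.

**Sampling.** For an interaction that joins the stage, let $e_n^2=\mathbb E_{x\sim\pi_k}(\mu_n(x)-\hat f_n(x))^2$. Given the snapshot and feature set, its expected contribution to $\|a\|^2$ in either stream is $qe_n^2$. Similarly, $\mathbb E\|c\|^2\le qC_S$.

The next two lemmas are batched forms of standard results (Freund et al., 1997; Azoury & Warmuth, 2001).

**Lemma 1.** *For an expert $\alpha$ with initial weight $p$, the sum of $(y-\bar g)^2-(y-g_\alpha)^2$ over the samples on which it is awake is at most $8m\ln(1/p)$.*

*Proof.* Pad each batch to $m$ samples. Let $\rho_{\alpha,n}$ be the stated difference on sample $n$, or zero if the expert is asleep or the sample is padding. The map $g\mapsto e^{-(y-g)^2/8}$ is concave on $[-1,1]$. Hence $\sum_\alpha w_\alpha e^{\rho_{\alpha,n}/8}\le\sum_\alpha w_\alpha$ for each $n$. By convexity of the exponential,

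$$\sum_\alpha w_\alpha\exp\Big(\frac1{8m}\sum_n\rho_{\alpha,n}\Big)\le\frac1m\sum_n\sum_\alpha w_\alpha e^{\rho_{\alpha,n}/8}\le\sum_\alpha w_\alpha.$$

Thus no weight ever exceeds 1. Taking the logarithm of the final weight of $\alpha$ proves the claim. ∎

**Lemma 2.** *In either stream, $\|H\|_{\rm op}^2\le6$ and $\|H\mu-\mu\|^2\le2m+2\|c\|^2$. Moreover,*

$$\mathbb E\|Hy-\mu\|^2\le2m+2qC_S+4d\ln(1+Q).$$

*Proof.* Let $X_b$ contain the rows in batch $b$. Put $V_b=mI+\sum_{b'<b}X_{b'}^\top X_{b'}$ and $G_b=X_bV_b^{-1}X_b^\top$. Since $\operatorname{tr}G_b\le1$, we have $0\preceq G_b\preceq I$.

Take any response vector $z$, and let $\rho=z-Hz$. Adding batch $b$ increases the minimum of the ridge objective by

$$\min_v\big\{v^\top V_bv+\|\rho_b-X_bv\|^2\big\}=\rho_b^\top(I+G_b)^{-1}\rho_b.$$

Summing over batches gives

$$\sum_b\rho_b^\top(I+G_b)^{-1}\rho_b=\min_\vartheta\big\{m\|\vartheta\|^2+\|z-X\vartheta\|^2\big\}.\tag{2}$$

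The left side is at least $\|\rho\|^2/2$. Choosing $\vartheta=0$ gives $\|I-H\|_{\rm op}\le\sqrt2$, so $\|H\|_{\rm op}^2\le6$. Choosing $z=\mu$ and $\vartheta=\theta$ gives the second claim.

Now take $z=y$, so that $\rho=(\mu-Hy)+\eta$. The cross terms in (2) have mean zero. Since $(I+G_b)^{-1}$ dominates both $I/2$ and $I-G_b$, the left side has expectation at least

$$\tfrac12\mathbb E\|\mu-Hy\|^2+\mathbb E\|\eta\|^2-\mathbb E\sum_b\operatorname{tr}G_b.$$

The right side has expectation at most $m+qC_S+\mathbb E\|\eta\|^2$. Finally,

$$\sum_b\operatorname{tr}G_b\le2\sum_b\ln\det(I+G_b)=2\sum_b\ln\frac{\det V_{b+1}}{\det V_b}\le2d\ln(1+Q).\qquad∎$$

## B Proof of Theorem 1

All sums over interactions in this appendix are restricted to $i_n\in S$.

**Lemma 3 (total error).** $\ q\,\mathbb E\sum_{n\text{ joins}}e_n^2\lesssim\iota D+qC_S$.

*Proof.* Work in the fit stream. Clipping cannot increase squared loss, so Lemma 1 gives

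$$\|y-\hat f\|^2\le\|y-Hy\|^2+8ms\ln(2N).$$

Both predictions are determined before the corresponding noise is drawn. Taking expectations and subtracting $\mathbb E\|\eta\|^2$ gives $\mathbb E\|a\|^2\le\mathbb E\|\mu-Hy\|^2+8ms\ln(2N)$. Now apply Lemma 2 and the sampling fact. ∎

**Lemma 4 (promotions are rare).** $\ h\sum_{i\in S}\Pr(i\text{ is promoted at this stage})\lesssim\iota D+qC_S$.

*Proof.* On a processed audit sample of client $i$, put $a_n'=\mu_n(x_n)-\bar g$. The credit increases by

$$\gamma_n=a_n^2-a_n'^2+2\eta_n(a_n-a_n').$$

The conditional expectation of $e^{\gamma_n/4}$ is at most

$$\exp\Big(\frac{a_n^2-a_n'^2}4+\frac{(a_n-a_n')^2}8\Big)\le e^{a_n^2/2}.$$

Hence $\exp((\Gamma_i-2\sum a_n^2)/4)$ is a nonnegative supermartingale, where the sum covers the client's processed samples so far.

Let $Y_i\ge0$ be the maximum over time of $\Gamma_i-2\sum a_n^2$. Ville's inequality gives $\Pr(Y_i\ge t)\le e^{-t/4}$, so $\mathbb EY_i\le4$. Promotion implies $h\le Y_i+2\sum a_n^2$. The quantity in the lemma is therefore at most $4s+2q\,\mathbb E\sum_{n\text{ joins}}e_n^2$, and Lemma 3 finishes the proof. ∎

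**Lemma 5 (one-way dependence).** *Condition on all of the router's coins, and on the score functions at all interactions not labelled $(k,j,\mathrm{audit})$. Then $X,H,\mu,a$ for this audit stream are fixed, and the entries of $\eta$ are independent and centered.*

*Proof.* The coins are the labels and the seeds used to sample from the distributions $\pi_k$. Order the stages lexicographically.

Whether an interaction reaches layer $k$, and its distribution $\pi_k$, depend only on stages in earlier layers. Given that it reaches layer $k$, it joins $(k,j)$ exactly when its client has been promoted at each of $(k,0),\dots,(k,j-1)$. Promotion at $(k,j)$ or at any later stage has no effect on this event.

By induction over stages, the sampled features of a stage are determined by the coins and the score functions carrying labels of earlier stages. Its predictions depend in addition only on its own fit scores. None of these quantities depends on the score functions labelled $(k,j,\mathrm{audit})$. Those functions retain their independent distributions under the conditioning. ∎

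The next lemma is the main step. When $sh\ll d$, it improves substantially on Lemma 3 for the interactions that still trust the stage.

**Lemma 6 (error before promotion).** $\ \mathcal E:=q\,\mathbb E\sum_{n\text{ trusts}}e_n^2\lesssim\iota\sqrt{Dsh}+qC_S$.

*Proof.* If $sh>d$, then $D\le2sh$ because $m\le h$, and the claim follows from Lemma 3. So assume $sh\le d$. Choose $\varepsilon$ from the grid with

$$\tfrac14\sqrt{sh/d}<\varepsilon\le\tfrac12\sqrt{sh/d}.$$

Work in the audit stream. Let $P$ index the samples from interactions that trust the stage. For a vector $v$, let $v_P$ be $v$ with the entries outside $P$ set to zero. By the sampling fact, $\mathcal E=\mathbb E\|a_P\|^2$. Put

$$\beta=H\mu-\mu,\qquad\zeta=Hy-\mu=H\eta+\beta.$$

Before clipping, expert $(S,\varepsilon)$ predicts $\hat f+\varepsilon(a+\zeta)$. Its gain over $\hat f$ is

$$W=\sum_{n\in P}\big[2\varepsilon(a_n+\eta_n)(a_n+\zeta_n)-\varepsilon^2(a_n+\zeta_n)^2\big].$$

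*Upper bound on the gain.* Each client's final credit is at most $h+4$. Clipping can only increase the expert's gain. Lemma 1 therefore gives

$$W\le s(h+4)+8m\big(s\ln(2N)+\ln\iota\big)\lesssim\iota sh.\tag{3}$$

*The cross term.* Condition as in Lemma 5. For each client, $P$ contains an initial segment of that client's audit samples. So $P$ belongs to a fixed family $\mathcal P$ of at most $(T+1)^s$ sets. With the convention $0/0=0$, define

$$Z=\max_{P'\in\mathcal P}\frac{|\langle a_{P'},H\eta\rangle|}{\|a_{P'}\|}.$$

By Lemmas 2 and 5, each ratio is the absolute value of a centered sub-Gaussian variable with variance proxy at most 6. A union bound gives $\Pr(Z>t)\le2(T+1)^se^{-t^2/12}$, and hence

$$\mathbb EZ^2\lesssim\iota s.\tag{4}$$

Moreover,

$$|\langle a_P,\zeta\rangle|\le\|a_P\|(Z+\|\beta\|)\le\tfrac14\|a_P\|^2+(Z+\|\beta\|)^2.$$

*Lower bound on the gain.* The event $n\in P$ and the value $a_n+\zeta_n$ are determined before $\eta_n$ is drawn. Thus the terms $\eta_n(a_n+\zeta_n)$ in $W$ contribute zero in expectation. Using $(a_n+\zeta_n)^2\le2a_n^2+2\zeta_n^2$ and $\varepsilon\le1/2$, we obtain

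$$\mathbb EW\ge\frac\varepsilon2\,\mathcal E-2\varepsilon\,\mathbb E(Z+\|\beta\|)^2-2\varepsilon^2\,\mathbb E\|\zeta\|^2.$$

Combining this with (3) and Lemma 2 yields

$$\mathcal E\lesssim\frac{\iota sh}\varepsilon+\varepsilon\iota d+\mathbb EZ^2+m+qC_S.\tag{5}$$

The first two terms are $O(\iota\sqrt{dsh})$. Both $s$ and $m$ are at most $sh\le\sqrt{dsh}$, so (4) completes the proof. ∎

**Regret decomposition.** Consider interaction $n$ and a layer $k<k^*$. Let $\delta_{n,k}=\sqrt\kappa\,(e_n+\bar c_n)$, where $e_n$ refers to the stage trusted at this layer.

The function $x^\top\hat\theta$ is the $L^2(\pi_k)$ projection of $\hat f_n$ onto the linear functions. Its $L^2(\pi_k)$ distance from $x^\top\theta$ is therefore at most $e_n+\bar c_n$. By (1),

$$|x^\top(\hat\theta-\theta)|\le\delta_{n,k}\quad\text{for all }x\in A_k.$$

Let $u_k=\max_{x\in A_k}x^\top\theta$, and define

$$\psi_{n,k}=2\delta_{n,k}\,\mathbf 1\{2\delta_{n,k}>\Delta_{k+1}\}\le\min\big\{2\delta_{n,k},\ 8\delta_{n,k}^2/\Delta_k\big\}.\tag{6}$$

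If $2\delta_{n,k}\le\Delta_{k+1}$, the best element of $A_k$ survives into $A_{k+1}$. In every case the predicted best element survives. Hence $u_k-u_{k+1}\le\psi_{n,k}$. Also, every $x\in A_{k+1}$ satisfies

$$u_k-x^\top\theta\le\Delta_{k+1}+2\delta_{n,k}\le2\Delta_{k+1}+\psi_{n,k}.$$

If the router plays from $A_\ell$, its regret at interaction $n$ is consequently at most

$$2\Delta_\ell+\sum_{k<k^*}\psi_{n,k}.\tag{7}$$

This also holds for $\ell=0$, because regret is at most $2=2\Delta_0$.

**Cost of prediction errors.** Fix a stage and put $U=\iota\sqrt{Dsh}/q$. Lemma 6 gives

$$\mathbb E\sum_{n\text{ trusts}}\delta_{n,k}^2\lesssim\kappa(U+C_S).$$

If $C_S>U$, the first bound in (6) and Cauchy–Schwarz give $\mathbb E\sum_{n\text{ trusts}}\psi_{n,k}\lesssim\sqrt{\kappa sTC_S}$. If $C_S\le U$, the second bound gives

$$\mathbb E\sum_{n\text{ trusts}}\psi_{n,k}\lesssim\frac{\kappa U}{\Delta_k}=4(L+1)2^L\kappa\iota\sqrt{Dsm}\lesssim\iota^2\sqrt{\kappa sTD}.$$

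There are at most $\iota^2$ stages. The second term of (7) thus contributes $O(\iota^4\sqrt{\kappa sT(D+C_S)})$ in total.

**Cost of exploration.** Let $J_i$ be the largest level that client $i$ reaches in any layer. The stopping rule gives $k^*+j_{i,k^*}=L+1$, so $2\Delta_{k^*}\le2^{J_i-L}$. Averaging over the label, the first term of (7) is at most

$$2\Delta_{k^*}+\sum_{(k,j)\text{ joined}}4q_{k,j}\Delta_k\le3\cdot2^{J_i-L}.$$

We also have

$$4^{J_i}\le1+\sum_{(k,j)}4^{j+1}\mathbf 1\{i\text{ is promoted at }(k,j)\}.$$

Lemma 4 then gives $m\sum_{i\in S}\mathbb E4^{J_i}\lesssim\iota^3(D+C_S)$. By Cauchy–Schwarz and $2^{-L}\le2\sqrt{\kappa m/T}$, the exploration cost is at most

$$3T2^{-L}\sum_{i\in S}\mathbb E2^{J_i}\lesssim\iota^{3/2}\sqrt{\kappa sT(D+C_S)}.$$

Adding the two costs proves Theorem 1. ∎

## C Proof of Theorem 2

Let $S$ be unaffected, so that $C_S=0$. The noise and sampling facts still hold for $S$, and Lemma 1 holds for arbitrary scores. Exogeneity was otherwise used only in Lemma 5, to bound the cross term in Lemma 6. We replace that step.

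Fix a stage. A *schedule* $\tau$ specifies, for each client, either one of its $T$ interactions or "never". There are $(T+1)^N$ schedules. For each $\tau$, define a forced run in which this stage's audit is switched off. A client is instead promoted after its scheduled interaction, if it is then at level $j$ in layer $k$. All runs share the same coins, adversarial randomness, and unaffected score functions.

Condition on all this randomness except the unaffected score functions labelled $(k,j,\mathrm{audit})$. No decision in a forced run uses those scores, and the adversary does not see them. Thus the quantities $a^\tau,H^\tau,P^\tau$ of each forced run are fixed, and its noise vector $\eta^\tau$ has independent centered entries. As before,

$$Z=\max_\tau\frac{|\langle a^\tau_{P^\tau},H^\tau\eta^\tau\rangle|}{\|a^\tau_{P^\tau}\|}\qquad\text{satisfies}\qquad\mathbb EZ^2\lesssim\iota N.$$

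Audit scores influence the real run only through promotions. By induction over batches, the real run has the same features, scores, and stage predictions as the forced run for its realized schedule. Hence $|\langle a_P,H\eta\rangle|\le\|a_P\|Z$, and (5) holds with this $Z$.

The bound of Lemma 6 therefore gains an additive $O(\iota N)$. By the second bound in (6), each stage contributes additional regret at most of order

$$\frac{\kappa\iota N}{q_{k,j}\Delta_k}\lesssim\iota^2N\sqrt{\kappa T/m}.$$

Summing over the stages proves the theorem. ∎

## D Proof of Theorem 3

All scores take values in $\{-1,1\}$. For means $u,v\in[-1/2,1/2]$, the Kullback–Leibler divergence between two such scores is at most $\frac43(u-v)^2$. Let $\mathcal H=\{\pm\kappa^{-1/2}\}^\kappa$. In each construction we bound regret averaged over random instances, which implies the bound for some fixed instance. Unused interactions offer only the feature $0$ and return a fair coin.

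**Part (a).** Fix $S$. Take $p=\lfloor d/\kappa\rfloor$ disjoint blocks of $\kappa$ coordinates. Assign $t=\lfloor sT/p\rfloor$ interactions of $S$ to each block, and let them offer a copy of $\mathcal H$ in that block. Draw these coordinates of $\theta$ independently from $\{\pm\Delta\}$, where $\Delta^2=\kappa/(16t)$. There is no corruption, and $\|\theta\|^2\le d^2/(8sT)\le1/8$.

Flipping one coordinate changes the law of the transcript by divergence at most

$$\tfrac43\,t\,(2\Delta/\sqrt\kappa)^2=\tfrac13.$$

By Pinsker's inequality, each action in its block has the wrong sign in that coordinate with probability at least $1/4$. Each wrong sign costs $2\Delta/\sqrt\kappa$. The regret is therefore at least $p\kappa\sqrt t/8\ge\sqrt{\kappa dsT}/16$.

**Part (b).** Form $s$ pairs of clients. Offer each the scalar features $\pm1$, and put $\Delta=1/(6\sqrt T)$. In each pair, an independent fair coin assigns opposite signs $\sigma_i$ to the two clients. Client $i$'s scores have mean $\sigma_i\Delta x$. Draw a further fair sign $\sigma$, and set $\theta=\sigma\Delta$. The $s$ clients with $\sigma_i=\sigma$ form the unaffected set $S$.

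Flipping one pair's coin changes the transcript law by divergence at most $2T\cdot\frac43(2\Delta)^2<\frac13$. So each action of client $i$ differs from $\sigma_i$ with probability at least $1/4$. The sign $\sigma$ is independent of the transcript and of all $\sigma_i$. The expected regret of $S$ is therefore at least

$$2s\cdot\tfrac12\cdot T\cdot\tfrac14\cdot2\Delta=s\sqrt T/12.$$

**Part (c).** It suffices to prove the bound for each of the terms $d$, $C$, and $s$ separately. Part (a) gives the term $d$.

For the other two, offer $\mathcal H$ at every interaction and draw $\theta$ uniformly from $\Delta\mathcal H$, for some $\Delta\le1$. The optimal utility is $\Delta$. Put $\lambda=\ln(16NT)$ and $\rho=\Delta\sqrt{2\lambda/\kappa}$. Let $F$ be the event that $|x_n^\top\theta|\le\rho$ at every interaction.

Let $\mathbb P_0$ be the joint law of $\theta$ and the transcript when all scores are fair coins. Under $\mathbb P_0$ the actions are independent of $\theta$. Hoeffding's inequality and a union bound give $\mathbb P_0(F)\ge7/8$.

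*The term $C$.* Fix $S$, give its scores mean $x^\top\theta\,\mathbf 1\{|x^\top\theta|>\rho\}$, and make all other scores fair coins. Then $C_S\le sT\rho^2$. This law agrees with $\mathbb P_0$ on $F$, so their total variation distance is at most $1/8$.

Under $\mathbb P_0$, the realized regret of $S$ has mean $sT\Delta$ and lies in $[0,2sT\Delta]$. Its true mean is therefore at least $\frac34sT\Delta$. Choose $\Delta=\min\{1,\sqrt{\kappa C/(2\lambda sT)}\}$.

*The term $s$.* If $s=1$, the term $d$ dominates. If $s\ge2$ and $\kappa<8\lambda$, part (b) suffices. So assume $\kappa\ge8\lambda$, which gives $\rho\le\Delta/2$. Choose $\Delta=\min\{1,\sqrt{\kappa/(32\lambda T)}\}$, so that $T\rho^2\le1/16$.

Form $s$ disjoint groups of $s$ clients. Let $S$ contain one independent uniformly chosen client from each group. Clients in $S$ are unaffected, and all others return fair coins. Call the resulting law $\mathbb P$. Let $\mathbb P'$ be the same law with the score means in $S$ replaced by $v_n=x_n^\top\theta\,\mathbf 1\{|x_n^\top\theta|\le\rho\}$. Then $\mathbb P(F)=\mathbb P'(F)$.

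Define $\Lambda_i=\prod_{n:\,i_n=i}(1+y_nv_n)$, where $y_n$ is the observed score. Averaging over $S$ gives

$$\frac{d\mathbb P'}{d\mathbb P_0}=\prod_{\text{groups }G}\Big(\frac1s\sum_{i\in G}\Lambda_i\Big).$$

Under $\mathbb P'$ and given $S$, the mean of $\Lambda_i$ is 1 if $i\notin S$. It is at most $(1+\rho^2)^T\le e^{1/16}$ if $i\in S$. Applying Jensen's inequality to each group,

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P_0)\le s\ln\Big(1+\frac{e^{1/16}-1}s\Big)<\frac18.$$

Pinsker's inequality now gives $\mathbb P(F)\ge5/8$. On $F$, every interaction has regret at least $\Delta/2$. The expected regret of $S$ is thus at least $\frac5{16}sT\Delta$. Since $\lambda\lesssim\iota$, this completes the proof. ∎
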